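# Which zeros survive smoothing in structured sparse regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing proximal gradient (SPG) method smooths a group or fusion penalty but keeps the accompanying $\ell_1$ penalty intact, so that its output contains exact zeros. We ask how many zeros of the unsmoothed estimator this preserves. For Gaussian designs we prove a sharp finite-sample bound that holds for every system of groups, every signed graph and every positive smoothing parameter. It implies that SPG needs about $2k\log(J-k)$ standard Gaussian samples to select $k$ of $J$ variables with the correct signs, no fewer than the plain lasso. In examples with $k=J/2$, any diverging sample size suffices without smoothing. We then apply the fused lasso to white noise on a $d$-dimensional grid, where the unsmoothed estimator vanishes identically. With $\ell_1$ weight $\lambda$, the fraction of zeros that survive has order $\lambda^2$, $\lambda^2\log(1/\lambda)$, $\lambda^{4/3}$, $\lambda/\sqrt{\log(1/\lambda)}$ and $\lambda$ for $d=1,2,3,4$ and $d\ge5$, however small the smoothing parameter is. For images it is asymptotic to $2\lambda^2\log(1/\lambda)$.

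*Key words:* Structured sparsity, smoothing, variable selection, fused lasso, obstacle problem.

## 1. Introduction

A high-dimensional regression is often fitted in order to find out which inputs matter. The lasso [Tibshirani (1996)] reports this through the zeros of its coefficient vector. When the inputs are organized into groups or a network, the overlapping group lasso [Jenatton, Audibert and Bach (2011)] and the fused and graph-guided fused lasso [Tibshirani et al. (2005), Kim, Sohn and Xing (2009)] pool evidence across related inputs. They can therefore discard inputs that the lasso would keep.

These penalties are not separable, which makes them harder to optimize. The *smoothing proximal gradient* (SPG) method of Chen et al. (2012) applies the smoothing of Nesterov (2005) to the structured penalty and handles the $\ell_1$ term by soft-thresholding. In their Section 3.6, the stated benefit of leaving this term unsmoothed is that irrelevant inputs receive exact zeros, so that no truncation is needed afterwards.

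The guarantees for SPG concern the objective value, and the zero pattern is not a continuous function of the solution. In this paper we ask *how many zeros of the structured estimator are still zeros after smoothing*. The main findings are as follows.

(a) Once smoothed, no group or graph structure improves on the lasso's sample size for sign recovery under a standard Gaussian design. This holds even if the structure is chosen with knowledge of the true coefficients.

(b) The loss can be nearly total. With $\log J$ samples, the exact estimator can have the correct $J/2$ zeros while its smoothed version has $O(\sqrt{J\log J})$.

(c) On grids we determine the order of the surviving fraction of zeros in every dimension. In dimensions one to four it is of smaller order than with no fusion penalty at all.

(d) In dimension two we also determine the leading constant.

Section 2 fixes the notation and Section 3 states the results. Section 4 relates them to earlier work, Section 5 treats multiple outputs, and Section 6 concludes. The longer proofs are in the Appendix.

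## 2. Background: Structured penalties and their smooth approximation

Let $X\in\mathbb R^{N\times J}$ have columns $X_j$, and let $y$ be the response. The loss is $g(\beta)=l(X\beta,y)$, where $l\ge0$ is convex and differentiable in its first argument. Squared-error and logistic losses are examples. We treat the two structured penalties together:
$$
\Omega(\beta)=\gamma\sum_{g\in\mathcal G}w_g\|\beta_g\|_2+\gamma\sum_{(i,j)\in E}\tau_{ij}|\beta_i-\sigma_{ij}\beta_j|.
$$
The groups may overlap, the weights are positive, $\sigma_{ij}=\pm1$, and either sum may be empty.

As in Chen et al. (2012), write $\Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta$. Here $C\beta$ stacks the blocks $\gamma w_g\beta_g$ and the numbers $\gamma\tau_{ij}(\beta_i-\sigma_{ij}\beta_j)$, and $\mathcal Q$ is the corresponding product of unit balls. For $\mu>0$ the function
$$
f_\mu(\beta)=\max_{\alpha\in\mathcal Q}\Big(\alpha^TC\beta-\frac\mu2\|\alpha\|_2^2\Big)
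$$
is convex and differentiable. Its gradient is $C^T\alpha^*$, where $\alpha^*$ is the projection of $C\beta/\mu$ onto $\mathcal Q$. Also $0\le\Omega-f_\mu\le\mu D$ with $D=(|\mathcal G|+|E|)/2$.

For $\lambda>0$, SPG computes
$$
\hat\beta^\mu\in\arg\min_\beta\ g(\beta)+f_\mu(\beta)+\lambda\|\beta\|_1. \tag{2.1}
$$
The recommended choice for accuracy $\varepsilon$ is $\mu=\varepsilon/(2D)$. Our results concern the minimizer (2.1), that is, SPG run to convergence; if it is not unique, any measurable choice is allowed. We write $\hat\beta^0$ for the *exact estimator*, which uses $\Omega$ in place of $f_\mu$.

Throughout, $\Phi$ is the standard normal distribution function, $\delta_j$ is a coordinate vector, and $\operatorname{Sgn}$ is the subdifferential of the absolute value, applied coordinatewise.

## 3. Exact zeros of the smoothed estimator

### 3.1. A sign property of the smoothed penalties

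A *truncation* of $\beta$ sets to zero all coordinates with $|\beta_j|\le t$, for some $t\ge0$.

**Lemma 1.** *If $v$ is the sign vector of a truncation of $\beta$, or if $v\in\operatorname{Sgn}(\beta)$, then $\langle\nabla f_\mu(\beta),v\rangle\ge0$.*

Indeed, $\nabla f_\mu(\beta)$ is a nonnegative combination of the vectors $\beta_g$, padded with zeros, and the vectors $(\beta_i-\sigma_{ij}\beta_j)(\delta_i-\sigma_{ij}\delta_j)$. For either choice of $v$ we have $\beta_jv_j\ge0$ and $(\beta_i-\sigma_{ij}\beta_j)(v_i-\sigma_{ij}v_j)\ge0$.

### 3.2. Regression with a Gaussian design

Let the rows of $X$ be independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$. Let $s^*\in\{-1,0,1\}^J$ be the true sign vector, with support $S$ of size $1\le k<J$. We assume only that $y$ is conditionally independent of $X_{S^c}$ given $X_S$. Let $\rho$ be the smallest eigenvalue of $\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$.

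Let $\mathcal T$ be the event that *some* truncation of $\hat\beta^\mu$ has sign vector $s^*$. On this event post-processing could select the correct model. The next theorem limits what the exact zeros achieve without it.

**Theorem 1.** *Let the groups, the graph, their weights and $\lambda,\gamma,\mu>0$ be arbitrary, and possibly dependent on $(s^*,X_S,y)$. For every $A\subseteq S^c$,*
$$
\mathbb P\big(\mathcal T,\ \hat\beta^\mu_A=0\mid X_S,y\big)\le q^{|A|},\qquad q=2\Phi\Big(\frac{\|Xs^*\|_2}{k\sqrt\rho}\Big)-1. \tag{3.1}
$$
*The bound is sharp: for $\Sigma=I$, $y=Xs^*$ and squared-error loss, one choice of structure and $\lambda$ attains it for all $A$ in the limit $\gamma\to\infty$.*

The number $q$ depends on neither the structure nor the tuning parameters.

**Corollary 1.** *Let $\Sigma=I$.*

(i) *The number $J_0$ of zeros of $\hat\beta^\mu$ satisfies $\mathbb E[J_0\mathbf 1_{\mathcal T}]\le(J-k)\sqrt{2N/(\pi k)}$.*

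(ii) *Fix $0<\varepsilon<1$. If $J-k\to\infty$ and $N\le(2-\varepsilon)k\log(J-k)$, then $\mathbb P(\operatorname{sign}\hat\beta^\mu=s^*)\to0$. This remains true if the structure and parameters are selected, by any data-dependent rule, from a fixed list of at most $\exp\{(J-k)^{\varepsilon/6}\}$ candidates.*

The exact estimator is subject to no such limit.

**Proposition 1.** *Split the inputs into $M\ge2$ blocks of size $k$, one of which is $S$. Take no groups, and let $E$ consist of a path through each block, with $\tau_{ij}=\sigma_{ij}=1$. Let $\Sigma=I$ and $y=X\mathbf 1_S+\epsilon$ with independent standard normal noise. Use squared-error loss and $\lambda=N/2$.*

*If $N/\log M\to\infty$, there are deterministic sequences $\gamma$ and $\mu_0>0$ such that, with probability tending to one, $\operatorname{sign}\hat\beta^0=\mathbf 1_S$ and $\mathcal T$ holds for all $\mu\le\mu_0$.*

For example, take $k=J/2$ and $N=\lceil\log J\rceil$. The exact estimator finds all $J/2$ zeros. For $\mu\le\mu_0$, the smoothed one has $O_P(\sqrt{J\log J})$ zeros. To find all of them it would need $(1-o(1))J\log J$ samples.

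### 3.3. The signal approximator

We now count zeros in the signal approximator applied to pure noise:
$$
g(\beta)=\tfrac12\|y-\beta\|_2^2,\qquad y\sim N(0,I_J).
$$
Every coordinate is irrelevant. Let $p$ be the expected fraction of coordinates of $\hat\beta^\mu$ that equal zero. The case of interest is $\lambda$ far below the noise level. Such values are needed to retain weak signals spread over large regions, which is what a structured penalty is for.

**Proposition 2.** *For every structure and all $\lambda,\gamma,\mu>0$,*
$$
\frac{\lambda^2}{1+\lambda^2}\le p\le2\Phi(\lambda)-1.
$$
*If $E$ is empty, $\hat\beta^\mu$ has exactly the zeros of the lasso, $\{j:|y_j|\le\lambda\}$.*

This settles the overlapping-group-lasso penalty. For the fusion penalty the answer depends on the geometry of the graph.

Let the graph be the periodic grid $(\mathbb Z/n\mathbb Z)^d$, with $J=n^d$, $\tau_{ij}=\sigma_{ij}=1$ and no groups. Let $L$ be its Laplacian and $v_J=(L^+)_{00}$. This quantity has order $J$, $\log J$ and $1$ for $d=1$, $d=2$ and $d\ge3$. We assume
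$$
\gamma^2\ge8v_J\log(2dJ^3), \tag{3.2}
$$
which is the order of the usual theoretical tuning for total variation denoising [Hütter and Rigollet (2016)].

**Theorem 2.** *For each $d$ there is $c_d>0$ with the following property. Suppose that (3.2) holds, $\lambda\le c_d$, $J\lambda^2\ge1/c_d$ and $0<\mu\le\gamma^2\lambda^{4/d}$. Then*
$$
\mathbb P(\hat\beta^0=0)\ge1-J^{-2}-2e^{-J\lambda^2/2},
$$
*whereas, up to factors depending only on $d$,*
$$
p\asymp\begin{cases}
\lambda^2,&d=1,\\
\lambda^2\log(1/\lambda),&d=2,\\
\lambda^{4/3},&d=3,\\
\lambda/\sqrt{\log(1/\lambda)},&d=4,\\
\lambda,&d\ge5.
\end{cases}
$$

The condition on $\mu$ covers the recommended choice $\mu=\varepsilon/(2D)$ for every $\varepsilon\le1$. By Proposition 2, the one-dimensional fused lasso is, up to a constant, the worst structure of all.

The following informal picture explains the exponents. Noise averaged over a cube of side $r$ has size $r^{-d/2}$, so the $\ell_1$ term can absorb it beyond the length $\ell=\lambda^{-2/d}$. If one coordinate is held at zero, the smoothed penalty transmits to it a weighted sum of the noise within distance $\ell$. The coordinate remains zero when released only if this sum lies in $[-\lambda,\lambda]$.

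### 3.4. Exact asymptotics for images

For $a\ge0$, let $\varrho_a$ be the probability density proportional to $\exp(-2\pi at^2-4\pi|t|)$.

**Theorem 3.** *Let $d=2$ and assume (3.2). If $\lambda\to0$, $J\lambda^2\to\infty$ and $\mu/(\gamma\lambda)^2\to a\in[0,\infty)$, then*
$$
p\sim\frac{\varrho_a(0)}{\pi}\,\lambda^2\log(1/\lambda).
$$
*In particular, for $\mu=\varepsilon/(2D)$ with $\varepsilon$ bounded, $p\sim2\lambda^2\log(1/\lambda)$.*

The proof rescales the estimator to the solution of an elliptic equation driven by white noise, whose one-point law is known. This limit law has no atom at zero. The main work is a local limit theorem that recovers the vanishing atom of the discrete estimator from the limiting density.

### 3.5. Summary and discussion

These results are consistent with the convergence theorem of Chen et al. (2012), because the spurious coefficients are small. In the signal approximator, adding the strong convexity inequalities for the two objectives gives $\|\hat\beta^\mu-\hat\beta^0\|_2^2\le\mu D$. Truncation at $\sqrt{\mu D}$ therefore restores every zero of the exact estimator. Our results show that such a step is necessary, and that decreasing $\mu$ cannot replace it.

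## 4. Related work

### 4.1. Related work on smoothing and variable selection

Beck and Teboulle (2012) give a general complexity analysis of partial smoothing. Hadj-Selem et al. (2018) add continuation in $\mu$, and also regard exact sparsity as an advantage over smoothing the whole penalty. Bach (2021) expands smoothed solutions in $\mu$ for polyhedral penalties. These works control objective values or distances. We know of no earlier estimate of the number of zeros that survive.

Wainwright (2009) proved that $2k\log(J-k)$ is the threshold for the lasso. We borrow his idea of conditioning on a restricted solution and bounding its residual from below. Lemma 1 makes this possible without a formula for that solution. As a result, his converse extends to all smoothed structures and smooth convex losses, in a sharp finite-sample form.

Inequality (3.1) uses only that the penalty is nonnegative, convex, differentiable and satisfies Lemma 1. It therefore also covers smoothed isotropic total variation, the elastic net and the Smooth-Lasso. Sufficient conditions for selection by the last two are given by Jia and Yu (2010) and Hebiri and van de Geer (2011). The use of Stein's identity in Proposition 2 follows Zou, Hastie and Tibshirani (2007).

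### 4.2. Connections with random surfaces

On the grid, (2.1) reduces to a discrete two-phase obstacle problem with random forcing; see Petrosyan, Shahgholian and Uraltseva (2012) for the deterministic theory. The length $\ell$ comes from an argument of the kind introduced by Imry and Ma (1975). For surfaces in a random field, with no $\ell_1$ term, Dario, Harel and Peled (2023) determine the height fluctuations, whose critical dimension is also four. Külske and Orlandi (2008) study such surfaces with a point-mass attraction to zero, which is a different model.

Our upper bound is inspired by the comparisons with Gaussian approximations used by Fournier and Printems (2010) and Debussche and Romito (2014) to prove existence of densities. The continuum law behind Theorem 3 is the dimensional reduction formula of Parisi and Sourlas (1979), proved in the form we need by Albeverio, De Vecchi and Gubinelli (2020).

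## 5. Extension to multi-task regression

Let the coefficients form a $J\times K$ matrix, with any groups and any signed graph on its entries. Let $s^*_1,\dots,s^*_K$ be the true sign vectors of the tasks, and let $S$ be the union of their supports. Keep the assumptions of Section 3.2, and define $\mathcal T$ entrywise.

**Proposition 3.** *For $A\subseteq S^c$, the conditional probability that $\mathcal T$ holds and all rows in $A$ are estimated as zero is at most $q^{|A|}$, where*
$$
q=2\Phi\bigg(\frac{\sum_t\|Xs_t^*\|_2}{\sqrt\rho\sum_t\|s_t^*\|_1}\bigg)-1.
$$
*If $\Sigma=I$ and each task has $k$ relevant inputs, Corollary 1(ii) holds with $J-|S|$ in place of $J-k$, for every $K$.*

Thus additional tasks do not lower the threshold after smoothing. In contrast, the exact $\ell_1/\ell_2$ penalty can lower the threshold for recovering $S$ by a factor of up to $K$ [Obozinski, Wainwright and Jordan (2011)].

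## 6. Conclusions and future work

Keeping the $\ell_1$ term unsmoothed produces exact zeros, but these zeros do not inherit the selection ability of the structured penalty. Under Gaussian designs they obey the lasso's sample size limit. On grids of dimension at most four they are rarer than the lasso's zeros.

Theorems 2 and 3 concern pure noise on a periodic grid, and we have not treated the neighborhood of a jump in a nonzero signal. It would also be interesting to find the leading constants in dimensions one and three.

## Appendix

### A.1. Proofs of Theorem 1, Corollary 1 and Proposition 3

Let $\mathbf r=-\nabla l(X\hat\beta^\mu,y)$. The optimality condition is
$$
X^T\mathbf r=\nabla f_\mu(\hat\beta^\mu)+\lambda s,\qquad s\in\operatorname{Sgn}(\hat\beta^\mu). \tag{A.1}
$$
On $\mathcal T$ we have $s_S=s_S^*$. Taking the inner product with $s^*$ and using Lemma 1 gives $\langle Xs^*,\mathbf r\rangle\ge\lambda k$. Hence
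$$
\|\mathbf r\|_2\ge\lambda k/\|Xs^*\|_2. \tag{A.2}
$$

Consider (2.1) under the constraint $\beta_A=0$. Along a segment of minimizers, each convex summand of the objective is affine. A differentiable convex function that is affine on a segment has the same gradient at both ends. All constrained minimizers therefore share one residual $\mathbf r^A$ and one gradient $F^A$ of $f_\mu$. Neither depends on $X_A$.

On the event $\{\mathcal T,\hat\beta_A^\mu=0\}$, the vector $\hat\beta^\mu$ is a constrained minimizer. So $\mathbf r^A$ satisfies (A.2), and
$$
|X_j^T\mathbf r^A-F_j^A|\le\lambda\qquad(j\in A).
$$
Enlarging the probability space, write $X_{S^c}=\tilde X+\sqrt\rho\,Z$, where $Z$ is a standard Gaussian matrix independent of $(X_S,y,\tilde X)$. Condition on everything except $Z_A$. The variables $X_j^T\mathbf r^A$, $j\in A$, are then independent normals with standard deviation $\sqrt\rho\|\mathbf r^A\|_2$. Under (A.2), each lies in a given interval of length $2\lambda$ with probability at most $q$. This proves (3.1).

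For sharpness, take a path through $S$ with $\sigma_{ij}=s_i^*s_j^*$, the single group $S^c$, and $\lambda=\|y\|_2^2/(2k)$. Fix $\mu$ and let $\gamma\to\infty$. The minimizers stay bounded, and $f_\mu$ vanishes on the line $\mathbb Rs^*$ and increases to infinity off it. Thus $\hat\beta^\mu$ tends to the minimizer on that line, which is $s^*/2$. In particular $\mathcal T$ eventually holds, and $\mathbf r\to y/2$, whose norm gives equality in (A.2).

For $j\notin S$, the derivative $\partial_jf_\mu$ is a positive multiple of $\beta_j$. So (A.1) shows that $\hat\beta_j^\mu=0$ exactly when $|X_j^T\mathbf r|\le\lambda$. The probability in (3.1) therefore tends to $q^{|A|}$.

For Corollary 1, write $q=2\Phi(\chi/\sqrt k)-1$, where $\chi^2$ is chi-squared with $N$ degrees of freedom. Thus $\mathbb E\chi\le\sqrt N$ and $\operatorname{Var}\chi\le1$. Part (i) follows by summing (3.1) over singletons, since $2\Phi(t)-1\le t\sqrt{2/\pi}$.

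In part (ii), Chebyshev's inequality gives $\chi^2\le(2-\varepsilon/2)k\log(J-k)$ with probability tending to one. On this event, for large $J-k$,
$$
1-q\ge(J-k)^{-1+\varepsilon/5},\qquad q^{J-k}\le\exp\{-(J-k)^{\varepsilon/5}\}.
$$
Apply (3.1) with $A=S^c$ and take a conditional union bound over the candidates.

For Proposition 3, Lemma 1 gives $\sum_t\langle Xs_t^*,\mathbf r_t\rangle\ge\lambda\sum_t\|s_t^*\|_1$. Repeat the proof of (3.1) with the column of the constrained residual that has the largest norm. In the case $\Sigma=I$, the variable $\chi$ is replaced by an average of variables with the same law. Its mean is still at most $\sqrt N$ and its variance at most one. ∎

### A.2. Proof of Proposition 1

Let $W_b$ be the sum of the columns in block $b$, with $S$ as block 1. These are independent $N(0,kI_N)$ vectors. Define $c$ and $\mathbf r$ by
$$
1-c=(\lambda k-W_1^T\epsilon)/\|W_1\|_2^2,\qquad \mathbf r=y-cW_1.
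$$
Then $W_1^T\mathbf r=\lambda k$, $c\to1/2$ in probability, and $\|\mathbf r\|_2=O_P(\sqrt{Nk})$. By independence,
$$
\max_{b\ge2}|W_b^T\mathbf r|=O_P(k\sqrt{N\log M})=o_P(\lambda k).
$$
Put $s_j=W_b^T\mathbf r/(\lambda k)$ on block $b$. With probability tending to one, $c>0$ and $|s_j|<1$ off $S$. The vector $X^T\mathbf r-\lambda s$ sums to zero on each block. It therefore equals $C^T\alpha$, with $\|\alpha\|_\infty<1$ once $\gamma$ is large.

The exact objective at $\beta$ exceeds its value at $c\mathbf 1_S$ by
$$
\tfrac12\|X(\beta-c\mathbf 1_S)\|_2^2+(\|C\beta\|_1-\alpha^TC\beta)+\lambda(\|\beta\|_1-s^T\beta).
$$
All three terms are nonnegative, and they vanish together only at $\beta=c\mathbf 1_S$. So this is the unique minimizer. Since $f_\mu\to\Omega$ uniformly, the smoothed minimizers converge to it as $\mu\to0$, and $\mathcal T$ holds for small $\mu$. Suitable quantiles of the random thresholds for $\gamma$ and $\mu$ give the deterministic sequences. ∎

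### A.3. Proof of Proposition 2

Let $h$ be any differentiable convex penalty. Write the optimality condition for $\frac12\|y-\beta\|_2^2+h(\beta)+\lambda\|\beta\|_1$ as $y=\hat\beta+\nabla h(\hat\beta)+\lambda s$. Let $\beta'$ be the minimizer under the constraint $\beta_j=0$, and put $F_j=\partial_jh(\beta')$. This does not depend on $y_j$.

If $|y_j-F_j|\le\lambda$, then $\hat\beta=\beta'$ and $\lambda s_j=y_j-F_j$. If $y_j-F_j>\lambda$, increasing $\beta_j'$ lowers the objective. The minimum over the other coordinates is convex in $\beta_j$, so $\hat\beta_j>0$. The remaining case is symmetric. Thus $\lambda s_j$ is $y_j-F_j$ clipped to $[-\lambda,\lambda]$, and Gaussian integration by parts gives
$$
\lambda\,\mathbb E[y_js_j]=\mathbb P(\hat\beta_j=0)\le2\Phi(\lambda)-1\le\lambda. \tag{A.3}
$$
For $h=f_\mu$, Lemma 1 yields
$$
Jp=\lambda\mathbb E\langle y,s\rangle\ge\lambda^2\mathbb E\|s\|_2^2\ge\lambda^2J(1-p).
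$$
If $E$ is empty, then $F_j=0$. ∎

### A.4. Proof of Theorem 2

Put $m=\mu/\gamma^2$, $\mathcal L=mI+L$ and $\ell=\lambda^{-2/d}$. For later use we allow $m\le\bar a\ell^{-2}$ for a fixed $\bar a\ge1$. Implied constants depend only on $d$ and $\bar a$. Define
$$
H(r)=\begin{cases}\sqrt r,&d=1,3,\\ r/\log(er),&d=2,\\ \sqrt{\log(er)},&d=4,\\ 1,&d\ge5,\end{cases}
\qquad H=H(\ell).
$$
The claim about $p$ is that $p\asymp\lambda/H$. By the *maximum principle* we mean that $((cI+L)v)_j>0$ whenever $c>0$ and $v$ has a positive maximum at $j$.

**Step 1: Reduction to an obstacle problem.** By strict convexity, for every $z\in\mathbb R^J$ there is a unique pair $u=u(z)$, $s=s(z)$ with
$$
\mathcal Lu+\lambda s=z,\qquad s\in\operatorname{Sgn}(u). \tag{A.4}
$$
Both are Lipschitz in $z$. When no argument is shown, $z=y$. Let $p_m=\mathbb P(u_0=0)$. Applying (A.3) with $h(\beta)=\beta^TL\beta/(2m)$ and $\hat\beta=mu$ gives
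$$
p_m=\lambda\mathbb E[y_0s_0]\le\lambda. \tag{A.5}
$$

Let $\mathsf D_i$ be the forward difference in direction $i$. The vector $v=\mathsf D_i(u-\mathcal L^{-1}y)$ satisfies $\mathcal Lv=-\lambda\mathsf D_is$. Suppose its maximum exceeds $\|\mathsf D_i\mathcal L^{-1}y\|_\infty$. At the maximizer $\mathsf D_iu>0$, hence $\mathsf D_is\ge0$, contradicting the maximum principle. Together with the symmetric argument, this gives
$$
\|\mathsf D_iu\|_\infty\le2\|\mathsf D_i\mathcal L^{-1}y\|_\infty.
$$
The entries on the right are centered normals with variance at most $(L\mathcal L^{-2})_{00}\le v_J$. By (3.2), all differences of $u$ are at most $\gamma$ in absolute value, except with probability $J^{-2}$. In that case $\nabla f_\mu(mu)=Lu$, so $\hat\beta^\mu=mu$. Therefore
$$
|p-p_m|\le J^{-2}\le c_d^2\lambda^4,
$$
and it suffices to estimate $p_m$.

For the exact estimator, write $y=\bar y\mathbf 1+\sum_i\mathsf D_i^T(\mathsf D_iL^+y)$. Zero is optimal if $|\bar y|\le\lambda$ and $\max_i\|\mathsf D_iL^+y\|_\infty\le\gamma$. The same variance bound and the Gaussian tail of $\bar y$ give the stated probability.

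**Step 2: Resolvent estimates.** Let $R=(\kappa I+L)^{-1}$. As $\kappa$ runs over $(0,\infty)$, the quantity $\kappa\|R\delta_0\|_2$ increases continuously from $J^{-1/2}$ to $1$. Fix $\kappa$ by
$$
\kappa\|R\delta_0\|_2=\lambda/4. \tag{A.6}
$$
Since $L\preceq4dI$, we have $\kappa\lesssim\lambda$.

The heat kernel $P_t=e^{-tL}$ is a product of kernels on cycles, and satisfies the standard bounds
$$
P_t(0,j)\le P_t(0,0)\asymp(1+t)^{-d/2}+J^{-1}.
$$
We have $R=\int_0^\infty e^{-\kappa t}P_t\,dt$ and $\|R\delta_0\|_2^2=\int_0^\infty te^{-\kappa t}P_t(0,0)\,dt$. Thus $\lambda^2$ has the order of $J^{-1}$ plus $\kappa^{d/2}$, $\kappa^2\log(1/\kappa)$ or $\kappa^2$, according as $d\le3$, $d=4$ or $d\ge5$. For small $c_d$ the term $J^{-1}$ can be absorbed, and
$$
\kappa\asymp\ell^{-2}\ \ (d\le3),\qquad \kappa\asymp\lambda/H\ \ (d\ge3).
$$
Also $R_{00}\gtrsim\ell$, $\log\ell$ and $1$ for $d=1$, $d=2$ and $d\ge3$. In all cases $\kappa R_{00}\gtrsim\lambda/H$.

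**Step 3: The lower bound.** The sign patterns of $u(z)$ divide $\mathbb R^J$ into finitely many polyhedral cells. Inside a cell with zero set $A$,
$$
\lambda s_A=z_A-\mathcal L_{AA^c}\mathcal L_{A^cA^c}^{-1}(z-\lambda s)_{A^c},
$$
and $s_{A^c}$ is constant. Let $h^j$ be the gradient of $\lambda s_j$ in $z$. It is zero for $j\notin A$. For $j\in A$, it equals $\delta_j$ on $A$ and satisfies $\mathcal Lh^j=0$ off $A$. The maximum principle gives $h^j\ge0$ and $\sum_jh^j\le1$. By translation invariance,
$$
\mathbb E\|h^0\|_1=\mathbb E\sum_jh^j(0)\le1.
$$
If $0\in A$, then $Lh^0\le0$ away from $0$. The maximum principle for $\kappa I+L$ then gives
$$
h^0\le R\delta_0/R_{00}+\kappa Rh^0.
$$
Since $\|Rh^0\|_2\le\|R\delta_0\|_2\|h^0\|_1$, we obtain
$$
\mathbb E\|h^0\|_2\le\|R\delta_0\|_2\,(p_m/R_{00}+\kappa).
$$

For Lipschitz $F$, the Gaussian inequality of Pisier (1986) states that $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|_2$. Take $F=\lambda s_0$. It has mean zero by symmetry, and $\mathbb E|F|\ge\lambda(1-p_m)\ge3\lambda/4$ for $\lambda\le1/4$. Hence $\mathbb E\|h^0\|_2\ge\lambda/2$. With (A.6), this gives
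$$
p_m\ge\kappa R_{00}\gtrsim\lambda/H.
$$
For $d\ge5$, (A.5) completes the proof. From now on $d\le4$.

**Step 4: Shifting the noise.** We first record a deterministic comparison.

**Lemma 2.** (i) *If $z\le z'$, then $u(z)\le u(z')$ and $s(z)\le s(z')$.*

(ii) *Let $\psi$ vanish outside a set $B$, let $w\ge0$ with $w_0=0$, and put $\chi=2\lambda\mathbf 1_B-Lw$. Then*
$$
s_0(z+\mathcal L\psi-\chi)\le\tilde s_0\le s_0(z+\mathcal L\psi+\chi)
$$
*for some $\tilde s_0\in\operatorname{Sgn}(u_0(z)+\psi_0)$. If $\psi_0=0$, one can take $\tilde s_0=s_0(z)$.*

*Proof.* (i) At a positive maximum $j$ of $u-u'$, we have $s_j\ge s_j'$ and $(\mathcal L(u-u'))_j>0$. This contradicts $z_j\le z_j'$, so $u\le u'$. Where $u_j<u_j'$, clearly $s_j\le s_j'$. Where $u_j=u_j'$, we have $(\mathcal L(u'-u))_j\le0$, and (A.4) gives $s_j\le s_j'$.

(ii) Put $\tilde u=u(z)+\psi-w$. Choose $\tilde s\in\operatorname{Sgn}(\tilde u)$ equal to $s(z)$ wherever $\tilde u=u(z)$, and equal to $\operatorname{sign}\tilde u$ elsewhere. Off $B$ we have $\tilde u\le u(z)$, so $\tilde s\le s(z)+2\cdot\mathbf 1_B$. Hence $\mathcal L\tilde u+\lambda\tilde s\le z+\mathcal L\psi+\chi$, and (i) gives the right inequality. Using $u(z)+\psi+w$ gives the left one. ∎

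Define $\Psi(v)=\mathbb Es_0(y+v)$. Since $|s_0|\le1$, differentiating the Gaussian density gives
$$
\Big|\frac{d^j}{dt^j}\Psi(v+t\phi)\Big|\le\sqrt{j!}\,\|\phi\|_2^j. \tag{A.7}
$$
Let $\Theta_0(t)=\Psi(t\delta_0)$ and $M=\|\Theta_0'\|_\infty\le1$. By (A.5), $p_m=\lambda\Theta_0'(0)$, so it is enough to prove $MH\lesssim1$. We do this by replacing $\delta_0$, one scale at a time, with directions that have smaller norm and nearly the same effect on $s_0$.

**Step 5: The directions.** Let $B_r$ be the Euclidean lattice ball of radius $r$, where $2\le r\le\ell$. For small $c_d$, the ball $B_{\ell+2}$ embeds in the torus. Let $\eta_r=\eta(\cdot/r)$, where $\eta$ is a fixed smooth cutoff equal to $1$ on $|x|\le1/2$ and to $0$ on $|x|\ge1$.

Let $\Gamma$ be the fundamental solution of $L$ on $\mathbb Z^d$, with $\Gamma(0)=0$ for $d\le2$. For $d=1$ it is $-|x|/2$. By Lawler and Limic (2010, Chapter 4),
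$$
\Gamma(x)=\begin{cases}-\frac1{2\pi}\log|x|+c+O(|x|^{-2}),&d=2,\\ c|x|^{2-d}+O(|x|^{-d}),&d\ge3.\end{cases}
$$
Put $\Gamma_r=\eta_r(\Gamma+\frac1{2\pi}\log r)$ for $d=2$, and $\Gamma_r=\eta_r\Gamma$ otherwise. Where the cutoff varies, the factor multiplying it is $O(r^{2-d})$, with differences $O(r^{1-d})$. The product rule gives
$$
L\Gamma_r=\delta_0-\nu_r,\qquad\|\nu_r\|_2\lesssim r^{-d/2}. \tag{A.8}
$$
Also $\|\Gamma_r\|_2\lesssim r^{2-d/2}$ for $d\le3$, and $\|\Gamma_r\|_2\lesssim\sqrt{\log r}$ for $d=4$.

Now let $r=2^i\le\ell$ with $i\ge1$. For $d\le3$ put $\zeta_i=\eta_r$, so that $\|L\zeta_i\|_2\lesssim r^{d/2-2}$ and $\|\zeta_i\|_2\lesssim r^{d/2}$. For $d=4$ put $\zeta_i=i^{-1}\sum_{j=1}^i\eta_{2^j}$. The vectors $L\eta_{2^j}$ have bounded norms and supports of bounded overlap, so $\|L\zeta_i\|_2\lesssim i^{-1/2}$. Moreover $\|\zeta_i\|_2\lesssim r^2/i$. Define
$$
\psi^i=\Gamma_r(0)\zeta_i-\Gamma_r,\qquad\phi_i=\delta_0+\mathcal L\psi^i,\qquad\Theta_i(t)=\Psi(t\phi_i).
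$$
Then $\psi^i$ vanishes at $0$ and outside $B_r$, and $\phi_i=\nu_r+\Gamma_r(0)L\zeta_i+m\psi^i$. Since $mr^2\le\bar a$, the preceding estimates give
$$
\|\psi^i\|_2\lesssim r^2/H(r),\qquad\|\phi_i\|_2\lesssim1/H(r). \tag{A.9}
$$

**Step 6: Comparing the directions.** Write $\theta_i=2^i/\ell$. Let $\omega(\theta)=\theta^{7/4}$ for $d=2$ and $\omega(\theta)=\theta$ otherwise. We claim that
$$
\|\Theta_i-\Theta_0\|_\infty\lesssim(1+MH)\,\omega(\theta_i). \tag{A.10}
$$
With $r=2^i$ and $B=B_r$, put
$$
b=2\lambda(R\mathbf 1_B)_0/R_{00},\qquad w=2\lambda R\mathbf 1_B-bR\delta_0.
$$
Then $w_0=0$, the maximum principle gives $w\ge0$, and $\chi=2\lambda\mathbf 1_B-Lw=b\delta_0+\kappa w$. Apply Lemma 2(ii) with $\psi=t\psi^i$ and $z=y+t\delta_0\pm\chi$. Taking expectations,
$$
\Psi(t\delta_0-\chi)\le\Theta_i(t)\le\Psi(t\delta_0+\chi).
$$
By (A.7), $\|\Theta_i-\Theta_0\|_\infty\le bM+\kappa\|w\|_2$. Since $0\le w\le2\lambda R\mathbf 1_B$, (A.6) gives
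$$
\kappa\|w\|_2\le\lambda^2|B|/2\lesssim\theta_i^d\le\omega(\theta_i).
$$

It remains to bound $b$. For $d=1$, the inequality $(R\mathbf 1_B)_0\le|B|R_{00}$ gives $b\lesssim\lambda r=H\theta_i$. For $d\ge2$, use
$$
(R\mathbf 1_B)_0\lesssim\int_0^\infty e^{-\kappa t}\min(1,r^dt^{-d/2})\,dt+\frac{r^d}{\kappa J}.
$$
By Step 2 and $J\ge\ell^d$, this yields
$$
b\lesssim\frac{\lambda r^2\log(e/\theta_i)}{\log\ell}\asymp H\theta_i^2\log(e/\theta_i)\quad(d=2),
$$
$$
b\lesssim\lambda r^2+H\theta_i^d\lesssim H\theta_i^2\quad(d=3,4).
$$
In all cases $b\lesssim H\omega(\theta_i)$, which proves (A.10).

**Step 7: Summing over scales.** A central difference gives $\|F'\|_\infty\le\|F\|_\infty/t+t^2\|F'''\|_\infty/6$ for all $t>0$. Hence
$$
\|F'\|_\infty\lesssim\|F\|_\infty^{2/3}\|F'''\|_\infty^{1/3}.
$$
Apply this to $F=\Theta_i-\Theta_{i-1}$, using (A.7), (A.9) and (A.10). The ratio $H/H(2^i)$ is at most $\theta_i^{-1}$ for $d=2$, and at most $\theta_i^{-1/2}$ otherwise. Therefore
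$$
H\|\Theta_i'-\Theta_{i-1}'\|_\infty\lesssim(1+MH)^{2/3}\,\omega(\theta_i)^{2/3}\frac{H}{H(2^i)}\le(1+MH)^{2/3}\theta_i^{1/6}.
$$
The right side is a geometric sequence in $i$. At the last scale, where $\ell/2<2^i\le\ell$, (A.7) and (A.9) give $H\|\Theta_i'\|_\infty\lesssim1$. Summing, we find $MH\lesssim1+(1+MH)^{2/3}$. Thus $MH\lesssim1$ and $p_m\lesssim\lambda/H$. ∎

The same summation now gives a bound that we need below:
$$
H\|\Theta_i'-\Theta_0'\|_\infty\lesssim\theta_i^{1/6}. \tag{A.11}
$$

### A.5. Proof of Theorem 3

We use the following special case of Theorem 4 of Albeverio, De Vecchi and Gubinelli (2020).

*Let $a>0$, let $W$ be white noise on $\mathbb R^2$, and let $V$ be positive, smooth and convex with bounded first and second derivatives. The equation $(a-\Delta)U+V'(U)=W$ has a unique strong solution among continuous fields with sufficiently slow exponential growth. The density of $U(0)$ is proportional to $\exp\{-2\pi at^2-4\pi V(t)\}$.*

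Keep the notation of Section A.4. Now $\ell=1/\lambda$ and $m/\lambda^2\to a$. Put $\Lambda=\frac1{2\pi}\log\ell$. We must show that $p_m/(\lambda^2\Lambda)\to2\varrho_a(0)$. In Steps 1–3 we assume $a>0$.

**Step 1: The limit law.** We show that for every Lipschitz function $\varphi$,
$$
\mathbb E\varphi(\lambda u_0)\to\int\varphi\varrho_a. \tag{A.12}
$$
Let $V$ be a symmetric mollification of $|t|$ at scale $\delta$, so that $V'=\operatorname{sign}$ outside $(-\delta,\delta)$. Let $u^\delta$ solve $\mathcal Lu^\delta+\lambda V'(\lambda u^\delta)=y$. Wherever $\lambda(u-u^\delta)>\delta$, either $u>0$ or $\lambda u^\delta<-\delta$, and in both cases $s\ge V'(\lambda u^\delta)$. The maximum principle and symmetry give $\|\lambda u-\lambda u^\delta\|_\infty\le\delta$.

Identify the sites with squares of side $\lambda$ that tile a square of side $\lambda n\to\infty$ about the origin. Realize $\lambda y_j$ as the white noise mass of square $j$. Let $c=\|V''\|_\infty$ and $F(t)=ct-V'(t)$, which is $c$-Lipschitz. Regard $U_\lambda=\lambda u^\delta$ and $G_\lambda=((m+c\lambda^2)I+L)^{-1}$ as step functions, extended by zero. Then
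$$
U_\lambda(x)=\int G_\lambda(x,x')\{W(dx')+F(U_\lambda(x'))\,dx'\}. \tag{A.13}
$$
The continuum solution $U$ has uniformly bounded second moments. It satisfies the same equation with $G$, the kernel of $(a+c-\Delta)^{-1}$.

For fixed $x$, the central limit theorem for the random walk shows that $G_\lambda(x,\cdot)\to G(x,\cdot)$ weakly. The total masses converge to $1/(a+c)$. By Plancherel's identity and convergence of Riemann sums, the squared $L^2$ norms converge to
$$
(2\pi)^{-2}\int(a+c+|\xi|^2)^{-2}d\xi=\|G(x,\cdot)\|_2^2.
$$
So the kernels converge in $L^2$. Being nonnegative with convergent masses, they also converge in $L^1$.

The map in (A.13) is a contraction for the norm $\sup_x\|U(x)\|_{L^2(\mathbb P)}$, with factor tending to $c/(a+c)<1$. By induction and dominated convergence, each Picard iterate started at zero converges, at every $x$, to its continuum counterpart in $L^2(\mathbb P)$. Hence $U_\lambda(0)\to U(0)$ in $L^2(\mathbb P)$. Applying the cited theorem and letting $\delta\to0$ proves (A.12).

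**Step 2: The response to a point shift.** Define $T(\tau)=\Theta_0(\tau\ell/\Lambda)$, so that $T'(0)=p_m/(\lambda^2\Lambda)$. Fix $\tau$, and apply Lemma 2(ii) with
$$
r=\ell/\sqrt\Lambda,\qquad B=B_r,\qquad w=0,\qquad\psi=(\tau\ell/\Lambda)\Gamma_r.
$$
Then $\lambda\psi_0=\tau\log r/\log\ell\to\tau$ and $\|\chi\|_2\lesssim\lambda r\to0$. By (A.8),
$$
\|\mathcal L\psi-(\tau\ell/\Lambda)\delta_0\|_2\lesssim\frac{|\tau|\ell}{\Lambda}\Big(\frac1r+mr\Big)\to0.
$$
Thus (A.7) gives $T(\tau)=\mathbb E\tilde s_0+o(1)$, where $\tilde s_0\in\operatorname{Sgn}(\lambda u_0+\lambda\psi_0)$. The limit in (A.12) is symmetric and has no atoms, so
$$
T(\tau)\to2\int_0^\tau\varrho_a(t)\,dt. \tag{A.14}
$$

**Step 3: Passing to the derivative.** Fix $0<\theta<1$, and for small $\lambda$ choose $i$ with $\theta/2<\theta_i\le\theta$. Since $\ell/\Lambda\asymp H$, the bounds (A.11), (A.7) and (A.9) give
$$
|T'(\tau)-T'(0)|\lesssim\theta^{1/6}+|\tau|H^2\|\phi_i\|_2^2\lesssim\theta^{1/6}+|\tau|\theta^{-2}.
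$$
As $T(0)=0$, it follows that $|T'(0)-\theta^{-3}T(\theta^3)|\lesssim\theta^{1/6}$. Let $\lambda\to0$, use (A.14), and then let $\theta\to0$. We obtain $T'(0)\to2\varrho_a(0)$.

**Step 4: The case $a=0$.** Following Crandall and Tartar (1980), compare $z$ and $z'$ with their coordinatewise maximum $z^+$ and minimum $z^-$. Summing (A.4) over the sites removes the Laplacian, so Lemma 2(i) gives
$$
\lambda\|s(z)-s(z')\|_1\le\lambda\sum_j\big(s_j(z^+)-s_j(z^-)\big)\le\|z-z'\|_1.
$$
Fix $0<a'\le1$. Let primes denote the quantities for the same $y$ and for $m'=a'\lambda^2$, which eventually exceeds $m$. The pair $(u',s')$ solves (A.4) with $z=y-(m'-m)u'$. By translation invariance and (A.12),
$$
\limsup\mathbb E|s_0-s_0'|\le a'\int|t|\varrho_{a'}(t)\,dt\lesssim a'.
$$
Since $|s_0-s_0'|\le2$, the second moment obeys a bound of the same order.

Choose $i$ as in Step 3. We have $\Theta_i'(0)=\mathbb E[s_0\langle y,\phi_i\rangle]$, and replacing $m$ by $m'$ changes $\phi_i$ by $(m'-m)\psi^i$. Apply (A.11) to both problems, with $\bar a=1$, and use the Cauchy–Schwarz inequality:
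$$
\frac{|p_m-p_{m'}|}{\lambda^2\Lambda}\lesssim\theta^{1/6}+H\|\phi_i\|_2\big(\mathbb E|s_0-s_0'|^2\big)^{1/2}+Hm'\|\psi^i\|_2.
$$
By (A.9), the upper limit of the right side is $O(\theta^{1/6}+\sqrt{a'}/\theta)$. Step 3 gives $p_{m'}/(\lambda^2\Lambda)\to2\varrho_{a'}(0)$. Let $a'\to0$ and then $\theta\to0$. Since $\varrho_{a'}(0)\to\varrho_0(0)=2\pi$, we conclude that
$$
p_m\sim4\pi\lambda^2\Lambda=2\lambda^2\log(1/\lambda).\qquad∎
$$
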